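# THE ABSOLUTE REGRET IN SEQUENTIAL COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the estimation of an arbitrary sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ from independent counts $X_i\sim P_{\theta_i}$, where $P_\theta$ has density

$$p_\theta(x)=\theta^xh(\theta)g(x),\qquad x=0,1,\dots,\tag{1.1}$$

and $g>0$ is known. The loss is squared error. Throughout, the parameter set and the action space satisfy

$$\Omega=[\alpha,\beta],\qquad \mathcal A=[0,\beta],\qquad 0\le\alpha<\beta<\infty,\qquad \textstyle\sum_x g(x)\beta^x<\infty.\tag{A}$$

A sequential procedure $\boldsymbol\varphi$, which may be randomized, estimates $\theta_i$ from $X_1,\dots,X_i$. Let $R_n(\boldsymbol\theta,\boldsymbol\varphi)$ be the mean of its first $n$ risks. Let $R(G)$ be the Bayes risk of a prior $G$ for one observation, and let $G_n$ put mass $1/n$ on each of $\theta_1,\dots,\theta_n$. The modified regret is

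$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=R_n(\boldsymbol\theta,\boldsymbol\varphi)-R(G_n).\tag{1.2}$$

Since $D_n$ can be negative, there are two minimax problems, with values

$$r_n^{+}=\inf_{\boldsymbol\varphi}\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi),\qquad r_n^{\rm abs}=\inf_{\boldsymbol\varphi}\sup_{\boldsymbol\theta}|D_n(\boldsymbol\theta,\boldsymbol\varphi)|.\tag{1.3}$$

The first, the signed regret, measures how well the Bayes envelope serves as a bound on the average risk. The second measures how well it can serve as an approximation to that risk, whatever the order of the parameters.

A third quantity is the empirical Bayes regret $r_n^{\rm eb}$. This is the minimax excess over $R(G)$, among all priors $G$ on $\Omega$, of a rule chosen from $n$ independent observations on the mixture $\int P_\theta\,dG$. If the $\theta_i$ are drawn independently from $G$, concavity gives $ER(G_n)\le R(G)$. The rule that $\boldsymbol\varphi$ uses at a randomly selected stage therefore has excess risk at most $ED_n$, and

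$$r_n^{\rm eb}\le r_n^+\le r_n^{\rm abs}.\tag{1.4}$$

Building on Robbins (1956), Hannan (1957) and Samuel (1965), Gilliland (1968) obtained rates for the largest of these quantities. His Theorem 3.2 gives $|D_n|=O(n^{-1/2})$ uniformly in $\boldsymbol\theta$ when $\alpha>0$ and

$$\sum p_\beta(x)^{1/2}<\infty,\qquad \sum xp_\beta(x)<\infty,\qquad \sum\{p_\beta(x)g(x)/g(x+1)\}^{1/2}<\infty .\tag{1.5}$$

He bounds $|D_n|$ by the mean absolute distance between the procedure and the successive Bayes rules. If those rules are approximated in mean square at the rate $n^{-s}$, this method and the Schwarz inequality yield $n^{-s/2}$. Susarla (1974) obtained rates near $n^{-1/2}$ for normal means.

Gilliland's two examples of slow convergence concern estimates of Robbins' type. Lower bounds that apply to all procedures were found later. Polyanskiy and Wu (2021) showed that $nr_n^{\rm eb}$ has order $(\log n/\log\log n)^2$ for Poisson means in $[0,\beta]$, and Shen and Wu (2022) found polynomial rates for Poisson priors under moment constraints. Such bounds reach the compound problem through inequalities like (1.4), so they cannot separate $r_n^{\rm abs}$ from $r_n^+$. In online learning with fully observed losses, Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021) showed that standard procedures obey lower bounds on the regret of no larger order than their upper bounds. One might therefore expect the absolute value in (1.3) to cost little.

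We show that it can cost a power of $n$, and we find exactly which powers occur. *Let $0<s<1$. There is a family* (1.1) *satisfying* (A) *with*

$$r_n^+=n^{-s+o(1)}\quad\text{and}\quad r_n^{\rm abs}=n^{-t+o(1)}$$

*if and only if*

$$\frac{s}{2-s}\le t\le s.\tag{1.6}$$

Thus the exponent $s/2$ can always be raised to $s/(2-s)$, and in general no further. The examples satisfy the first two conditions of (1.5) but not the third. Like Gilliland's, they have $\beta$ on the boundary of the natural parameter space. In one of them the signed regret is $n^{-2/3+o(1)}$, yet no procedure improves the exponent $\frac12$ for $|D_n|$. To our knowledge no separation between the two rates in (1.3) has been shown before.

The source of the separation is as follows. An undetectable change in the parameters that moves the Bayes rule by $\epsilon$ forces a signed regret of order $\epsilon^2$. Suppose, however, that the parameters also shift visibly halfway through the sequence. A good procedure must then have spent the first half far from the final Bayes rule. The undetectable change now affects its risk and the envelope by amounts that differ by nearly $\epsilon$.

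Section 2 bounds both regrets in terms of the bias and variance of certain linear estimates. Section 3 contains the examples, the lower bounds and the proof of (1.6).

**2. Bias, variance and the modified regret.** By rescaling $\theta$ and $g$ we take $\beta=1$ and $\sum g(x)=1$. Then $h(1)=1$ and $1\le h\le h_0$, where $h_0=1/g(0)$. In particular $p_\theta\le h_0g$. Constants $C$ may depend on the family and on fixed exponents, but not on the stage, the horizon, the parameters or the procedure. We read $0/0$ as $0$. Substituting $\theta=e^{-u}$ gives, for positive integers $k,l,m$,

$$\theta^k(1-\theta^l)^{2m}\le (ml/k)^{2m},\qquad 0\le\theta\le1.\tag{2.1}$$

Put $q_\theta=(1-\theta)p_\theta$. For a finite signed measure $H$ on $\Omega$ write $p_H=\int p_\theta\,dH$ and $q_H=\int q_\theta\,dH$. By the *rule* $a$ we mean the estimate $1-a(X)$, where $0\le a\le1$. Its risk, integrated against $H$, is

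$$R(H,a)=\int(1-\theta)^2dH+\sum_x\{p_H(x)a(x)^2-2q_H(x)a(x)\}.\tag{2.2}$$

For a prior $G$ the Bayes rule is $a_G=q_G/p_G$, and

$$R(G,a)-R(G)=\sum_xp_G(x)\{a(x)-a_G(x)\}^2.\tag{2.3}$$

A procedure is a sequence of rules $a_i$, with $a_i$ determined by $X_1,\dots,X_{i-1}$ and any auxiliary randomization.

A *pair* $(G,H)$ will always consist of a prior $G$ and a signed measure $H$ with $|H|\le G$. For a pair we set

$$\chi^2=\sum_xp_H(x)^2/p_G(x),\qquad W=\sum_xq_H(x)^2/p_G(x).$$

Note that $\chi^2\le\sum|p_H(x)|\le1$, and that $\nu(x)=p_G(x)/g(x)=\int\theta^xh\,dG$ is nonincreasing. Nonnegative numbers $(v,c)$ are called *feasible at* $x$ if

$$q_H(x)^2\le p_G(x)(v\chi^2+c^2)\quad\text{for every pair }(G,H).\tag{2.4}$$

The first lemma interprets $v$ as a variance and $c$ as a bias. The connection between two-point moduli and linear functionals goes back to Donoho and Liu (1991). Our proof adapts the duality argument of Polyanskiy and Wu (2019).

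LEMMA 2.1. *Let $(v,c)$ be feasible at $x$, with $v>0$. For each $\eta>0$ there is a function $u_\eta$ on the nonnegative integers such that $|u_\eta|\le v/\eta$ and*

$$|P_\theta u_\eta-q_\theta(x)|+(\eta/v)P_\theta u_\eta^2\le\eta p_\theta(x)+c^2/\eta,\qquad\theta\in\Omega.\tag{2.5}$$

PROOF. A finitely supported probability $\pi$ on $\Omega\times\{-1,1\}$ defines a pair by $G=\pi(\cdot,1)+\pi(\cdot,-1)$ and $H=\pi(\cdot,1)-\pi(\cdot,-1)$. Let

$$f(u,\pi)=\sum_yp_H(y)u(y)-q_H(x)+(\eta/v)\sum_yp_G(y)u(y)^2-\eta p_G(x).$$

The set $\{|u|\le v/\eta\}$ is convex and compact under pointwise convergence. On it $f$ is continuous and convex in $u$, and $f$ is affine in $\pi$. Under these conditions $\min_u\sup_\pi f=\sup_\pi\min_uf$ (Fan (1953), Theorem 2).

At $u=-vp_H/(2\eta p_G)$ the value of $f$ is $-v\chi^2/(4\eta)-q_H(x)-\eta p_G(x)$. By (2.4), $|q_H(x)|\le\eta p_G(x)+(v\chi^2+c^2)/(4\eta)$, so this value is at most $c^2/(4\eta)$. Hence one $u$ has $f(u,\pi)\le c^2/(4\eta)$ for all $\pi$. Taking point masses for $\pi$ gives (2.5).

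LEMMA 2.2. *Let $\Phi(S,Q)=\min_{0\le b\le w}(Sb^2-2Qb)$. If $S>0$ and the minimum is attained at $a$, then for all real $y,z$,*

$$0\le\Phi(S,Q)+ya^2-2za-\Phi(S+y,Q+z)\le2(w^2y^2+z^2)/S.$$

PROOF. The left inequality follows by using $a$ in the second minimum. For the right one, every $b\in[0,w]$ satisfies

$$Sb^2-2Qb\ge\Phi(S,Q)+S(b-a)^2,\qquad yb^2-2zb\ge ya^2-2za-2(w|y|+|z|)|b-a|.$$

Add these and minimize over $|b-a|$.

THEOREM 2.1. *Assume* (A), *with the normalization above. Let $N\ge3$, let $(v_x,c_x)$ be feasible at $x$ for $0\le x\le N$, and put*

$$\Gamma=\log^2N+\log N\sum_{x\le N}v_x+N\sum_{x\le N}c_x^2,\qquad \Gamma^*=\Gamma+N\sum_{x\le N}c_x\,g(x)^{1/2}.$$

*There are non-randomized procedures $\boldsymbol\varphi'$ and $\boldsymbol\varphi''$ such that, for all $n\le N$ and all $\boldsymbol\theta$,*

$$nD_n(\boldsymbol\theta,\boldsymbol\varphi')\le C\Gamma,\qquad n|D_n(\boldsymbol\theta,\boldsymbol\varphi'')|\le C\Gamma^*.\tag{2.6}$$

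PROOF. Adding $N^{-1}$ to each $v_x$ and $N^{-2}$ to each $c_x$ changes the bounds by at most a constant factor. We may therefore suppose that all these numbers are positive.

Let $w_0=1$, let $w_x=\min(1,x^{-1}\log N)$ for $1\le x\le N$, and let $w_x=0$ for $x>N$. Then $\sum w_x^2\le C\log N$. Both procedures will have $0\le a_i(x)\le w_x$. Truncating any rule at $w_x$ increases its loss by at most $(1-\theta-w_x)_+^2$. Moreover $\theta^x(1-\theta-w_x)_+^2\le1/N$. For $x\le N$ this holds because $1-\theta>w_x$ implies $\theta^x\le1/N$, and for $x>N$ it follows from (2.1). Truncation thus increases each risk by at most $h_0/N$, and (2.2) gives

$$0\le nD_n-\sum_{x\le N}\rho_x\le h_0,\tag{2.7}$$

where

$$\rho_x=E\sum_{i\le n}\ell_i(a_i(x))-\min_{0\le b\le w_x}\sum_{i\le n}\ell_i(b),\qquad \ell_i(b)=p_{\theta_i}(x)b^2-2q_{\theta_i}(x)b.$$

Fix $x\le N$ and omit it from the notation. Write $p_i,q_i$ for $p_{\theta_i}(x),q_{\theta_i}(x)$. Let $\xi_i$ be the indicator of $X_i=x$, and let $E'$ denote expectation given $X_1,\dots,X_{i-1}$.

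*The signed bound.* We use exponential weights with a quadratic correction, a familiar device in online learning (see Cesa-Bianchi and Lugosi (2006) and van Erven and Koolen (2016)). Give each $b\in\{0,w/N,\dots,w\}$ the weight $\exp\{\lambda\sum_{j<i}Y_j(b)\}$, where $\lambda^{-1}=32(w^2+v)$. Let $a_i$ be the weighted mean of $b$. With $z=a_i-b$, define

$$Y_i(b)=\xi_iz(2a_i-z/2)-2z\,u_{|z|/8}(X_i),$$

and put $Y_i(b)=0$ if $z=0$.

Set $y_i(b)=2z(p_ia_i-q_i)$. The weighted mean of $y_i(b)$ is zero, and $\ell_i(a_i)-\ell_i(b)=y_i(b)-p_iz^2$. Since $0\le2a_i-z/2\le2w$, Lemma 2.1 gives

$$|E'Y_i-y_i+\tfrac12p_iz^2|\le\tfrac14p_iz^2+16c^2,$$

$$|Y_i|\le2w^2+16v,\qquad E'Y_i^2\le8(w^2+v)p_iz^2+512vc^2.$$

The first inequality shows that $\ell_i(a_i)-\ell_i(b)\le E'Y_i(b)+16c^2$. Because $\lambda|Y_i|\le\frac12$, the three together give

$$E'e^{\lambda Y_i}\le1+\lambda E'Y_i+\lambda^2E'Y_i^2\le1+\lambda(y_i+32c^2).$$

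The expected total weight after $n$ stages is therefore at most $(N+1)e^{32\lambda nc^2}$. By Jensen's inequality, $E\sum_iY_i(b)\le\lambda^{-1}\log(N+1)+32nc^2$ for every grid point $b$. Restricting the minimum in $\rho$ to the grid raises it by at most $N^{-2}\sum p_i\le1/N$. Hence

$$\rho\le32(w^2+v)\log(N+1)+48Nc^2+1/N.$$

Summing in (2.7) proves the first part of (2.6).

*The absolute bound.* Here we keep the ratio form of Robbins' estimate and alter its numerator. Let $S_0=1$ and $Q_0=0$, and define

$$a_i=\min\{w,(Q_{i-1}/S_{i-1})_+\},\qquad S_i=S_{i-1}+\xi_i,\qquad Q_i=Q_{i-1}+U_i,$$

where $U_i=u_{\eta_i}(X_i)$ and $\eta_i=c(N/S_{i-1})^{1/2}$. With $\epsilon_i=E'U_i-q_i$, (2.5) gives

$$|\epsilon_i|\le\eta_i(p_i+S_{i-1}/N),\qquad E'U_i^2\le v(p_i+S_{i-1}/N).$$

We have $E'\xi_i=p_i$. We also have $\sum\xi_i/S_{i-1}\le1+\log N$ and $\sum\xi_iS_{i-1}^{-1/2}\le2S_n^{1/2}$, which are elementary counterparts of Gilliland's Lemmas 2.1 and 3.1. Writing $\bar S=ES_n$, we obtain

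$$E\sum U_i^2\le2v\bar S,\qquad E\sum U_i^2/S_{i-1}\le v(2+\log N),\qquad E\sum|\epsilon_i|\le3c(N\bar S)^{1/2}.\tag{2.8}$$

Apply Lemma 2.2 at $(S_{i-1},Q_{i-1})$ with increment $(\xi_i,U_i)$, and sum over $i$. Since $\Phi(1,0)=0$ and $E'(\xi_ia_i^2-2U_ia_i)=\ell_i(a_i)-2a_i\epsilon_i$, we get

$$\Big|E\sum\ell_i(a_i)-E\Phi(S_n,Q_n)\Big|\le2(w^2+v)(2+\log N)+2wE\sum|\epsilon_i|.\tag{2.9}$$

Next write $Q_n=\bar Q+M+\sum\epsilon_i$, where $\bar Q=\sum q_i$ and $M=\sum(U_i-E'U_i)$. Then $EM=0$, $EM^2\le2v\bar S$ and $\operatorname{Var}S_n\le\bar S$. The function $\Phi$ has Lipschitz constants $w^2$ and $2w$ in its two arguments. Lemma 2.2 at $(\bar S,\bar Q)$, with increment $(S_n-\bar S,M)$, therefore yields

$$|E\Phi(S_n,Q_n)-\Phi(\bar S-1,\bar Q)|\le3w^2+4v+2wE\sum|\epsilon_i|.\tag{2.10}$$

The minimum in $\rho$ equals $\Phi(\bar S-1,\bar Q)$. Since $\bar S\le1+Nh_0g(x)$,

$$wc(N\bar S)^{1/2}\le w^2+Nc^2+Nc\{h_0g(x)\}^{1/2}.$$

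Combining this with (2.7)–(2.10) completes the proof.

The horizon need not be known. For the signed bound, restart on successive blocks of lengths $4,8,16,\dots$. By concavity of $R$, the total regret is at most the sum of the regrets on the blocks.

For the absolute bound, compute the procedures for all $N=4,8,\dots$ from the whole past. At stage $i$ follow the one with the least $N\ge i$. During the stages at which a procedure is followed, $nD_n$ changes by the same amount as it does for that procedure, hence by at most $2C\Gamma^*$.

In both cases a single procedure results. Its bound at stage $n$ is a constant times the sum of the bounds (2.6) over dyadic $N\le4n$.

**3. Attainable rates in discrete exponential families.**

3.1. *Introduction.* The Bayes rule at $x$ involves the moment $\int\theta^{x+1}h\,dG$, which is hard to estimate directly when $g(x+1)$ is small. If $g$ is large at $m$ consecutive integers ending at $x$, this moment can be extrapolated from the preceding ones with an error of roughly $x^{-m}$. The following family uses the length $m$ to control the size of the part that cannot be learned.

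EXAMPLE 3.1. Fix $0<s<1$ and $s/(2-s)\le t\le s$. Put $d=t/(1+t)$, so that

$$s\le2d<1,\qquad d/(1-d)=t.$$

For $j\ge1$ let $(\sigma_j,d_j)=(0,d)$ if $j$ is odd, and let $(\sigma_j,d_j)=(s,0)$ if $j$ is even. Define

$$k_j=2^{j^2},\qquad T_j=2^{j^3},\qquad m_j=1+\lfloor jd_j\rfloor,\qquad x_j=k_j+m_j-1.$$

Note that $m_j\le j$. Let $I_0=\{0,1\}$ and $I_j=\{k_j,\dots,k_{j+1}-1\}$. We call $\{k_j,\dots,x_j\}$ the $j$th *plateau*. Set $g=g_0$ on $I_0$, and for $j\ge1$ set

$$g=\begin{cases}\omega_j=g_0k_j^{-2}T_j^{-\sigma_j}&\text{on the $j$th plateau},\\[2pt] \gamma_j=g_0k_j^{-2}T_j^{-1}&\text{on the rest of }I_j.\end{cases}\tag{3.1}$$

Summation over the blocks shows that $\sum xg(x)$ and $\sum g(x)^{1/2}$ converge. Choose $g_0$ so that $\sum g=1$. Take $\beta=1$ and any $\alpha\in[0,1)$.

For quantities indexed by $j$ we write $A\preceq B$ when $A\le2^{Cj^2}B$, with $C$ independent of $j$. We write $A\approx B$ when also $B\preceq A$. Then

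$$k_j\approx1,\qquad\omega_j\approx T_j^{-\sigma_j},\qquad\gamma_j\approx T_j^{-1},\qquad k_j^{-m_j}\approx T_j^{-d_j},\qquad T_{j+2}\approx T_j.\tag{3.2}$$

The factors suppressed by this notation are $T_j^{o(1)}$.

3.2. *Bounds for the minimax regrets.* We begin with the undetectable perturbation. As in proofs of Müntz's theorem (see Borwein and Erdélyi (1995)), it is obtained by prescribing the zeros of a moment function.

LEMMA 3.1. *In Example* 3.1, *for every large $j$ there is a pair $(F,H)$ with $H(\Omega)=0$ such that*

$$\zeta:=\sum_x|p_H(x)|+\sum_{x\ne x_j}|q_H(x)|\preceq T_j^{-1},\tag{3.3}$$

$$q_H(x_j)\succeq T_j^{-\sigma_j-d_j},\qquad q_F(x_j)\ge\omega_j/(30k_j).\tag{3.4}$$

PROOF. Write $k=k_j$. Let $Z$ consist of the first $j$ plateaus together with the points $x_i+1$, $1\le i<j$. Then $|Z|\le j^2$. Define

$$B(z)=e^{-z/k}(1-e^{-z/k})^{2j}\prod_{y\in Z}(e^{-z/k}-e^{-y/k}).$$

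Expanding the product gives $B(z)=\sum_{i=1}^Kb_i\vartheta_i^z$, where $\vartheta_i=e^{-i/k}$, $K=1+2j+|Z|\le(j+1)^2$ and $\sum|b_i|\le2^K$. For large $j$ all the $\vartheta_i$ lie in $\Omega$. With $\delta_\theta$ denoting a point mass, put

$$H_0=\pm2^{-K-2}\sum_ib_i\,h(\vartheta_i)^{-1}\delta_{\vartheta_i}.$$

The total variation of $H_0$ is at most $\frac14$, and

$$p_{H_0}(x)=\pm2^{-K-2}g(x)B(x),\qquad q_{H_0}(x)=\pm2^{-K-2}g(x)\{B(x)-B(x+1)\}.$$

To prove (3.3) for $H_0$ we bound $\sum_xg(x)|B(x)|+\sum_{x\ne x_j}g(x)|B(x+1)|$. For $z\ge0$ we have $|B(z)|\le e^{-z/k}\min(1,z/k)^{2j}$. The first $j$ plateaus contribute nothing. The rest of $I_j$ contributes at most $2k_{j+1}\gamma_j\preceq T_j^{-1}$. The points $x\ge k_{j+1}$ contribute at most $2\exp(-2^{2j+1})\preceq T_j^{-1}$.

There remain at most $k$ points, each lying off the plateaus in some $I_i$ with $i<j$. At such a point $g(x)\le2^{-i^3}$, and both $|B(x)|$ and $|B(x+1)|$ are at most

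$$(k_{i+1}/k)^{2j}=2^{-2j\{j^2-(i+1)^2\}}\le2^{(i+1)^3-j^3}.$$

Here we used $j^3-b^3\le2j(j^2-b^2)$ for $0\le b\le j$. These points contribute at most $2k\,2^{3j^2}/T_j\preceq T_j^{-1}$, and (3.3) holds for $H_0$.

Now take $z=x_j+1$, which lies in $[k,2k]$. Each of the $m_j$ factors of $B(z)$ belonging to the $j$th plateau has modulus at least $e^{-2}/k$. The other elements of $Z$ do not exceed $k/2$, so each remaining factor has modulus at least $e^{-2}$. Thus $|B(x_j+1)|\ge e^{-2K}k^{-m_j}$, while $B(x_j)=0$. With the appropriate sign, (3.2) gives the first part of (3.4) for $H_0$.

Let $H=H_0-H_0(\Omega)\delta_1$. Then $H(\Omega)=0$, $q_H=q_{H_0}$ and $\|H\|\le\frac12$. Since $H_0(\Omega)=\sum p_{H_0}(x)$, we also have $\sum|p_H|\le2\sum|p_{H_0}|$. So the bounds just proved hold for $H$. Finally put $F=|H|+(1-\|H\|)\delta_{\vartheta_1}$. Then

$$q_F(x_j)\ge\tfrac12(1-e^{-1/k})e^{-2}\omega_j\ge\omega_j/(30k),$$

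and the lemma is proved.

PROPOSITION 3.1. *In Example* 3.1, $r_n^{\rm abs}\ge n^{-t-o(1)}$.

PROOF. Fix $\varepsilon>0$ with $t(1+\varepsilon)<1$. Let $j$ be the least odd integer with $T_j^{1-d}\ge n^{1+\varepsilon}$, and take $(F,H)$ from Lemma 3.1. Omit the subscript from $T_j,k_j,\omega_j$. By (3.2) and (3.3),

$$T^{-d}=n^{-t(1+\varepsilon)+o(1)},\qquad k=n^{o(1)},\qquad\omega=n^{-o(1)},\qquad n\zeta\le n^{-\varepsilon+o(1)}T^{-d}.\tag{3.5}$$

Let $\boldsymbol\varphi$ be any procedure, and put $\Delta=\sup_{\boldsymbol\theta}|D_n(\boldsymbol\theta,\boldsymbol\varphi)|+4h_0/n$. Let $n_1=\lfloor n/2\rfloor$ and $\lambda=n_1/n\in[\frac13,\frac12]$. Given priors $F_1,F_2$, draw the parameters independently, the first $n_1$ from $F_1$ and the rest from $F_2$. Define

$$\mathcal D(F_1,F_2)=ER_n(\boldsymbol\theta,\boldsymbol\varphi)-R(\lambda F_1+(1-\lambda)F_2).$$

We claim that

$$|\mathcal D(F_1,F_2)|\le\Delta.\tag{3.6}$$

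With $w=1$ in the definition of $\Phi$, (2.2) gives

$$nR(G_n)=\sum_i(1-\theta_i)^2+\sum_x\Phi\Big(\sum_ip_{\theta_i}(x),\sum_iq_{\theta_i}(x)\Big).$$

Each argument of $\Phi$ has variance at most $h_0g(x)$ times the mean of the first argument. Apply Lemma 2.2 at the means, ignoring terms that vanish almost surely, and sum over $x$. This gives $0\le R(EG_n)-ER(G_n)\le4h_0/n$, which proves (3.6).

We apply (3.6) three times. First take $F_1=F_2=F$, and let

$$\bar a=n_1^{-1}\sum_{i\le n_1}Ea_i(x_j).$$

Every stage has nonnegative excess risk. Hence (2.3) and Jensen's inequality give

$$\lambda p_F(x_j)\{\bar a-a_F(x_j)\}^2\le\Delta.\tag{3.7}$$

Because the procedure is sequential, $\bar a$ is unchanged if $F_2$ is changed.

Let $G=\lambda F+(1-\lambda)\delta_1$. Both $p_F(x_j)$ and $p_G(x_j)$ are at most $h_0\omega$, so by (3.4)

$$a_F(x_j)-a_G(x_j)=a_F(x_j)\frac{(1-\lambda)\omega}{p_G(x_j)}\ge\frac1{60h_0^2k}.$$

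Suppose that $\Delta\le T^{-d}$. Since $p_F(x_j)\ge q_F(x_j)\ge n^{-o(1)}$, (3.7) gives $|\bar a-a_F(x_j)|\le n^{-t/2+o(1)}$. For all $n$ beyond a bound that does not depend on $\boldsymbol\varphi$, it follows that

$$\bar a-a_G(x_j)\ge(120h_0^2k)^{-1}.\tag{3.8}$$

Now compare the choices $(F,\delta_1)$ and $(F-H,\delta_1)$, noting that $F-H$ is a prior. Let $E$ refer to the first choice. The two laws of $(X_1,\dots,X_n)$ are within $n\zeta$ in total variation, and the risk of any rule lies in $[0,1]$. At each stage the rule is independent of the current parameter and observation. The expected average risk under the second choice is therefore at least

$$ER_n(\boldsymbol\theta,\boldsymbol\varphi)-n^{-1}\sum_{i\le n_1}ER(H,a_i)-n\zeta.$$

The envelope under the second choice satisfies

$$R(G-\lambda H)\le R(G-\lambda H,a_G)=R(G)-\lambda R(H,a_G).$$

For every rule $a$, (2.2) and the definition of $\zeta$ give

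$$R(H,a_G)-R(H,a)\ge2q_H(x_j)\{a(x_j)-a_G(x_j)\}-2\zeta.$$

The last three displays and (3.6) imply

$$2\Delta\ge\mathcal D(F-H,\delta_1)-\mathcal D(F,\delta_1)\ge2\lambda q_H(x_j)\{\bar a-a_G(x_j)\}-(n+2)\zeta.$$

By (3.4), (3.5) and (3.8), the right side is at least $n^{-o(1)}T^{-d}$.

Whether or not $\Delta\le T^{-d}$, we conclude that $\Delta\ge n^{-t(1+\varepsilon)-o(1)}$, uniformly in $\boldsymbol\varphi$. The term $4h_0/n$ is of smaller order, and $\varepsilon$ may be taken arbitrarily small. This proves the proposition.

The empirical Bayes regret is bounded below by Le Cam's two-point method, in the following form.

LEMMA 3.2. *Under* (A), *every pair with $n\chi^2\le1$ satisfies* $W\le648\,r_n^{\rm eb}+2\chi^2$.

PROOF. Let $b=H(\Omega)/2$, so that $|b|\le\frac12$, and let $G'=(G+H/2)/(1+b)$. This is a prior with $p_{G'}\ge p_G/3$, and

$$\sum(p_{G'}-p_G)^2/p_G=(\chi^2/4-b^2)/(1+b)^2\le\chi^2.$$

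The chi-square divergence between the $n$-fold products is at most $e-1<16/9$. Their pointwise minimum consequently has mass at least $\frac13$.

Since $a_{G'}-a_G=(q_H-a_Gp_H)/(2p_G+p_H)$, we have

$$\sum p_G(a_{G'}-a_G)^2\ge(W/2-\chi^2)/9.$$

By (2.3), the excess risks of any rule under $G$ and $G'$ add up to at least one sixth of the left side. Integrating against the minimum of the two products gives $2r_n^{\rm eb}\ge(W/2-\chi^2)/162$, as required.

PROPOSITION 3.2. *In Example* 3.1, $r_n^{\rm eb}\ge n^{-s-o(1)}$.

PROOF. Fix $\varepsilon>0$ and let $j$ be the least even integer with $T_j\ge n^{1+\varepsilon}$. The pair of Lemma 3.1 has $\chi^2\le\zeta\preceq T_j^{-1}$ and $W\ge q_H(x_j)^2/(h_0\omega_j)\succeq T_j^{-s}$. Thus $n\chi^2\to0$ and $\chi^2=o(W)$. Lemma 3.2 gives $r_n^{\rm eb}\ge n^{-s(1+\varepsilon)-o(1)}$, and $\varepsilon$ is arbitrary.

To match these lower bounds we need feasible values to use in Theorem 2.1.

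LEMMA 3.3. *Assume* (A).

(a) *Both $(0,\{h_0g(x)\}^{1/2})$ and $(1+g(x)/g(x+1),0)$ are feasible at every $x$.*

(b) *Let $k,m\ge1$ and $x=k+m-1$, and suppose that $g=\omega$ on $\{k,\dots,x\}$. The following values are feasible at $x$:*

$$v=2^{3m+1},\qquad c^2=h_0\omega\{2^{m+1}(m/k)^{2m}+2^{-k}\}.$$

(c) *Suppose further that $l,M$ are positive integers and that $g\ge\gamma>0$ on $\{k,\dots,k+Ml\}$. The following values are also feasible at $x$:*

$$v=2^{m+1}\{2^m-2+4^Ml^{-m}(\omega/\gamma)^{1/2}\}^2,\qquad c^2=h_0\omega\{2^{m+1}(Ml/k)^{2M}+2^{-k}\}.$$

PROOF. The first assertion of (a) follows from $|q_H|\le p_G\le h_0g$. For the second, apply the Schwarz inequality to

$$q_H(x)=p_H(x)-p_H(x+1)g(x)/g(x+1)$$

and use $\nu(x+1)\le\nu(x)$.

In (b) and (c), if $\nu(x)\le h_02^{-k}$ then $q_H(x)^2\le p_G(x)h_0\omega2^{-k}$, which suffices. Otherwise, splitting the integral at $\theta=\frac12$ gives

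$$\nu(k)\le2^{m-1}\nu(x)+h_02^{-k}\le2^m\nu(x).$$

Suppose that $(1-\theta)\theta^{m-1}=\sum_{y\ge0}b_y\theta^y+f(\theta)$, with a finite sum. Multiply by $\omega\theta^kh(\theta)$ and integrate against $H$. For the sum use $|p_H(k+y)|\le\chi\{g(k+y)\nu(k)\}^{1/2}$, and for the remainder use the Schwarz inequality. The result is

$$\frac{q_H(x)^2}{p_G(x)}\le2^{m+1}\omega\Big[\chi^2\Big\{\sum_y|b_y|\,g(k+y)^{-1/2}\Big\}^2+h_0\max_\theta\theta^kf(\theta)^2\Big].\tag{3.9}$$

For (b) take $f=-(\theta-1)^m$. The polynomial part then has degree less than $m$, and its coefficients have absolute sum $2^m-2$. Now apply (2.1).

For (c) put $z=1-\theta^l$. The power series of $1-\theta=1-(1-z)^{1/l}$ in $z$ has no constant term, and its coefficients lie in $[0,1/l]$ and sum to one. Hence $(1-\theta)^m=\sum A_iz^i$, where $\sum A_i=1$ and $0\le A_i\le2^il^{-m}$. The terms with $i<M$ form a polynomial in $\theta$ of degree less than $Ml$, whose coefficients have absolute sum at most $4^Ml^{-m}$. Move these terms from $f$ to the polynomial part. The new remainder is at most $z^M$ in modulus, and (3.9) and (2.1) give (c).

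PROPOSITION 3.3. *In Example* 3.1 *there are feasible values with $\Gamma\le N^{1-s+o(1)}$, and there are feasible values with $\Gamma^*\le N^{1-t+o(1)}$.*

PROOF. Let $\Lambda=\log_2N$. Only blocks with $j^2\le\Lambda$ meet $\{0,\dots,N\}$. For fixed $a,b>0$,

$$\sum_{T_j\le N^b}2^{Cj^2}T_j^a\le N^{ab+o(1)},\qquad\sum_{T_j>N^b}2^{Cj^2}T_j^{-a}\le N^{-ab+o(1)}.\tag{3.10}$$

The first inequality also holds for $a=0$.

Consider first the points other than the $x_j$. On $I_0$, and on blocks with $T_j\le N$, use the second choice in Lemma 3.3(a). At these points $g(x)/g(x+1)\preceq1$, and $|I_j|\preceq1$, so their $v_x$ sum to $N^{o(1)}$. On the later plateaus make the same choice, which gives $v_x=2$ at no more than $\Lambda$ points. On the rest of the later blocks use the first choice in (a). By (3.10), $\sum c_x^2$ and $\sum c_xg(x)^{1/2}$ over these points are at most $N^{-1+o(1)}$. All points other than the $x_j$ thus contribute $N^{o(1)}$ to $\Gamma^*$.

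At $x_j$ we have two options. The *coarse* option is Lemma 3.3(b). It gives

$$v\le2^{3j+1}\le N^{o(1)},\qquad c^2\preceq T_j^{-\sigma_j-2d_j},\qquad c\,\omega_j^{1/2}\preceq T_j^{-\sigma_j-d_j}.\tag{3.11}$$

The *fine* option is available when $T_j\le N^2$ and $N$ is large. Uniformly in such $j$ it gives

$$v\le N^{o(1)}T_j^{1-\sigma_j-2d_j},\qquad c\le N^{-1}.\tag{3.12}$$

To obtain (3.12), note that the exponent of $T_j$ is positive. If $j\le\Lambda^{3/10}$, the second choice in (a) has $v\le1+T_j=N^{o(1)}$ and $c=0$. If $j>\Lambda^{3/10}$, use (c) with $l=k_{j-1}$, $M=\lceil j^{5/2}\rceil$ and $\gamma=\gamma_j$. Then $Ml/k_j\le2^{-j}$, so the required interval lies in $I_j$. Since $j^3\le2\Lambda$, we have $4^M=N^{o(1)}$. Also $l^{-m_j}\approx T_j^{-d_j}$ and $\omega_j/\gamma_j=T_j^{1-\sigma_j}$. These facts give the bound on $v$. Finally,

$$c^2\le h_0(2^{j+1-2j^{7/2}}+2^{-k_j})\le N^{-2}$$

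for large $N$, because $j^{7/2}>\Lambda^{21/20}$.

For the bound on $\Gamma$, take the fine option exactly when $T_j\le N$. Since $\sigma_j+2d_j\ge s$ for all $j$, (3.10)–(3.12) give $\Gamma\le N^{1-s+o(1)}$.

For the bound on $\Gamma^*$, take the fine option exactly when $T_j^{1-d_j}\le N$. This implies $T_j\le N^2$. The even indices contribute at most $N^{1-s+o(1)}$. The odd indices contribute at most

$$N^{(1-2d)/(1-d)+o(1)}+N^{1-d/(1-d)+o(1)}=N^{1-t+o(1)}.$$

Since $t\le s$, the proof is complete.

We turn to an arbitrary family. Lemma 3.2 converts an empirical Bayes rate into a bound on $W$ in terms of $\chi^2$. Inequalities of this kind, between regret and a distance of the marginals, are central in Jiang and Zhang (2009) and Chen and Wu (2026). To apply Theorem 2.1 we must share the bound among $N+1$ points without losing a power of $N$. Local polynomial approximation and the Christoffel function accomplish this.

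LEMMA 3.4. *Under* (A), *for $N\ge3$ there are numbers $\kappa_x\ge0$ with $\sum_{x\le N}\kappa_x\le C\log^3N$ such that every pair satisfies*

$$q_H(x)^2\le\kappa_x\,p_G(x)(W+N^{-2}),\qquad0\le x\le N.$$

PROOF. Let $L=\lceil2\log N\rceil\ge3$ and $\epsilon=h_0e^{-L}$. Divide $\{0,\dots,N\}$ into successive blocks of the form $J=\{x\le N:y\le x\le y+y/L\}$, with $y$ an integer. There are at most $C\log^2N$ blocks. On each of them $\theta^y\le e\theta^x+e^{-L}$, because $\theta^y\ge e^{-L}$ implies $\theta^{x-y}\ge e^{-1}$. Therefore

$$\nu(z)\le e\nu(x)+\epsilon,\qquad x,z\in J.\tag{3.13}$$

For $\theta=e^{-u}$, the Taylor polynomial of degree $L-1$ of $x\mapsto\theta^x$ about $y$ has error on $J$ at most

$$e^{-uy}(uy/L)^L/L!\le L^{-L}\le e^{-L}.$$

For $\theta=0$ the function is constant on $J$. It follows that $f(x)=q_H(x)/g(x)=\int(1-\theta)\theta^xh\,dH$ is within $\epsilon$, on $J$, of a polynomial $\pi$ of degree less than $L$.

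Take an orthonormal basis, for the weights $g$, of the restrictions to $J$ of such polynomials. Let $K(x)$ be the sum of the squares of the basis functions. Then $\sum_JgK\le L$, and every such polynomial satisfies $\pi(x)^2\le K(x)\sum_Jg\pi^2$. Applying this to the constant $1$ shows that $K\ge1$. Hence

$$f(x)^2\le K(x)\Big\{4\sum_Jgf^2+6\epsilon^2\Big\}.$$

If $\nu(x)>\epsilon$, (3.13) gives $\sum_Jgf^2\le4\nu(x)W$, and so $f(x)^2\le\nu(x)K(x)(16W+6\epsilon)$. If $\nu(x)\le\epsilon$, the same inequality follows from $|f|\le\nu$. We may therefore take $\kappa_x=16h_0g(x)K(x)$.

PROPOSITION 3.4. *Assume* (A) *and $r_n^{\rm eb}=O(n^{-s})$, where $0<s<1$. Then there are feasible values with $\Gamma^*\le CN^{1-s/(2-s)}\log^4N$.*

PROOF. Apply Lemma 3.2 with $n=\lfloor\chi^{-2}\rfloor$, or let $n\to\infty$ if $\chi=0$. This gives $W\le C\chi^{2s}$ for every pair. For any $\tau>0$ we have $\chi^{2s}\le\tau^{1-s}\chi^2+\tau^{-s}$. Take $\tau=N^{2/(2-s)}$ and write $t_0=s/(2-s)$. Then $\tau^{1-s}=N^{1-t_0}$ and $\tau^{-s}=N^{-2t_0}\ge N^{-2}$. By Lemma 3.4 the values

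$$v_x=C\kappa_xN^{1-t_0},\qquad c_x^2=C\kappa_xN^{-2t_0}$$

are feasible. Since $\sum c_xg(x)^{1/2}\le(\sum c_x^2)^{1/2}$, the assertion follows.

We can now state the main results.

THEOREM 3.1. *Let $0<s<1$ and $s/(2-s)\le t\le s$. For the family of Example* 3.1, *with $\mathcal A=[0,1]$ and $\Omega=[\alpha,1]$ for any $0\le\alpha<1$,*

$$r_n^{\rm eb}=n^{-s+o(1)},\qquad r_n^+=n^{-s+o(1)},\qquad r_n^{\rm abs}=n^{-t+o(1)}.$$

*Each of the last two rates is attained by a non-randomized procedure that does not depend on $n$.*

PROOF. Propositions 3.1 and 3.2 give the lower bounds. Proposition 3.3, Theorem 2.1 and the remarks closing Section 2 give the upper bounds. Inequality (1.4) supplies the remaining comparisons.

THEOREM 3.2. *Let a family* (1.1) *satisfy* (A), *and let $0<s<1$. If $r_n^{\rm eb}=O(n^{-s})$, and in particular if $r_n^+=O(n^{-s})$, there is a non-randomized procedure $\boldsymbol\varphi$ with*

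$$\sup_{\boldsymbol\theta}|D_n(\boldsymbol\theta,\boldsymbol\varphi)|=O(n^{-s/(2-s)}\log^4n).$$

PROOF. Combine Proposition 3.4 with Theorem 2.1 and the remarks closing Section 2.

Theorem 3.1 proves that (1.6) is sufficient. Its necessity follows from (1.4) and from Theorem 3.2, applied with each exponent smaller than $s$.

The lower bound is not merely a failure of uniformity in $\boldsymbol\theta$.

THEOREM 3.3. *In the setting of Theorem* 3.1, *for every procedure $\boldsymbol\varphi$ there is a single sequence $\boldsymbol\theta$ such that*

$$\limsup_n\,n^{t+\varepsilon}|D_n(\boldsymbol\theta,\boldsymbol\varphi)|=\infty\quad\text{for all }\varepsilon>0.$$

PROOF. We construct $\boldsymbol\theta$ in steps. Suppose that $\theta_1,\dots,\theta_b$ have been chosen before step $i$. Let $\tilde{\boldsymbol\varphi}$ be the randomized procedure that simulates $X_1,\dots,X_b$ and then follows $\boldsymbol\varphi$ from stage $b+1$. Prefixing $b$ stages adds an amount in $[0,b]$ both to the total risk and to the total envelope risk. If $\boldsymbol\theta'$ denotes the continuation of the sequence, then

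$$|(n+b)D_{n+b}(\boldsymbol\theta,\boldsymbol\varphi)-nD_n(\boldsymbol\theta',\tilde{\boldsymbol\varphi})|\le b.$$

By Proposition 3.1, for large $n$ the next $n$ parameters can be chosen so that $|D_{n+b}(\boldsymbol\theta,\boldsymbol\varphi)|\ge(n+b)^{-t-1/i}$. Later steps do not alter this value, and the theorem follows.

3.3. *Further examples and remarks.* Theorems 3.1 and 3.2 show how far the last condition of (1.5) can be relaxed in Gilliland's Theorem 3.2, when any procedure is allowed. Under (A), an empirical Bayes rate $O(n^{-s})$ with $s>\frac23$ guarantees $|D_n|=O(n^{-1/2})$ uniformly for some procedure. A rate with $s<\frac23$ does not, even together with $\alpha>0$ and the first two conditions of (1.5). In particular, take $\frac12<s<\frac23$ and $t=s/(2-s)$ in Example 3.1. The uniform bound $D_n\le Cn^{-1/2}$ is then attainable, but the uniform bound $|D_n|\le Cn^{-1/2}$ is not.

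When $t<s$, a procedure that attains the best signed exponent in Example 3.1 must have

$$\inf_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi)\le-n^{-t-o(1)}.$$

On some sequences it falls below the envelope by a power of $n$ more than it ever exceeds it.

Large jumps in $g$ do not by themselves make the problem hard, as the next example shows.

EXAMPLE 3.2. Gilliland's Example 3.2 has $\beta=1$, with $g(x)$ proportional to $x^{-4}$ at even $x\ge2$ and to $x^{-3}\log^{-a-1}x$ at odd $x\ge3$, where $a>0$. He showed that his procedures have regret at least of order $n^{-1/2}\log^{-a-1}n$ there. We claim that nevertheless $r_n^{\rm abs}=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

Fix $0<b<1$ and $M=\lceil3/b\rceil$. For $x\le N^b$ use the second choice in Lemma 3.3(a), which gives $v_x\le C(1+x)$ and $c_x=0$. For $N^b<x\le N$ use Lemma 3.3(c) with $m=1$, $k=x$ and $l=\lfloor xN^{-b}\rfloor$. For large $N$ we have $Ml\le x$, so we may take $\omega/\gamma\le Cx$. This gives $v_x\le CN^{2b}/x$ and $c_x\le CN^{-3}$. Hence $\Gamma^*\le CN^{2b}\log^2N$, and Theorem 2.1 proves the claim.

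Three restrictions should be noted. The proof of Proposition 3.1 uses the boundedness of the action space in (A), and we make no claim for unbounded estimates. The procedures of Section 2 are tuned to the family and to the exponents, and their ingredients $u_\eta$ come from a minimax theorem rather than a closed formula. Finally, Theorem 3.2 applies when $\beta$ is interior to the natural parameter space, but we have not determined which pairs in (1.6) occur under that additional requirement.
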